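\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\epf}{\hfill$\square$\medskip}
\begin{document}

\begin{center}
{\large\bf Truncated Jacobi least squares below the stability threshold:\\
upper and lower bounds for the $L_2$-risk}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}--- Ben Saber and Karoui bound the risk of a truncated polynomial least squares estimator of degree $N$, built from $n$ samples of a Beta$(\alpha+1,\beta+1)$ law. They assume $n\gtrsim N^{2\mu+2}\log N$, where $\mu=\max(\alpha,\beta)$, in order to control the Gram matrix. We ask what remains of their bound with fewer samples. Let $\alpha,\beta\ge-\frac12$ and $\mu>-\frac12$, take tensor products in a fixed number $d$ of variables, and put $D=(N+1)^d$. For every $n\ge D$ and every regression function bounded by the truncation level $M$, we bound the risk by a constant times the sum of the squared approximation error, the variance term $\sigma^2D/n$, and the remainder
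$$M^2(D/n)^{\frac{2\mu+2}{2\mu+1}}\log^{d-1}(en/D).$$
The known distribution-free bounds have $M^2D/n$ in its place. We then prove a matching lower bound. If $D\le n\le N^{d(2\mu+2)-\delta}$ for a fixed $\delta>0$ and $N$ is large, no estimator has a remainder of smaller order, even with noise-free data. Finally, let $d=1$, $\alpha=\beta$ and $n=o(N^{2\alpha+2})$. For polynomial regression functions bounded by $M/2$, and for Gaussian noise in an explicit range of levels, we find the risk up to a factor $1+o(1)$.

\section{Introduction}

Let $I=[-1,1]$, let $\rho_1$ be the Beta law on $I$ with density proportional to $(1-x)^\alpha(1+x)^\beta$, and let $\rho=\rho_1^{\otimes d}$. We observe
\begin{equation}\label{model}
Y_i=f(X_i)+\varepsilon_i,\qquad 1\le i\le n.
\end{equation}
The $X_i$ are i.i.d. with law $\rho$. The $\varepsilon_i$ are i.i.d., centered, of variance $\sigma^2$ and independent of the $X_i$. The function $f$ is measurable and $|f|\le M$. Throughout, $d$ is fixed and
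$$\alpha,\beta\ge-\tfrac12,\qquad \mu=\max(\alpha,\beta)>-\tfrac12,\qquad \gamma=\frac{2\mu+2}{2\mu+1}>1.$$
For $N\ge1$, let $\mathcal H_N$ be the space of polynomials of degree at most $N$ in each variable. Its dimension is $D=(N+1)^d$, and we always assume $n\ge D$. The least squares fit $\widehat f\in\mathcal H_N$ is then almost surely unique. We study its truncation
$$\widetilde f=[\widehat f\,]_M,\qquad [y]_M=\operatorname{sign}(y)\min(M,|y|).$$
We write $\|\cdot\|$ for the norm of $L^2(\rho)$ and $e_N(f)=\min_{p\in\mathcal H_N}\|f-p\|$.

Ben Saber and Karoui \cite{BK} compute $\widehat f$ in the Jacobi basis and study the condition number of the Gram matrix. For $d=1$ and $n\gtrsim N^{2\mu+2}\log N$, their Theorem 5 states a bound of the form
\begin{equation}\label{old}
\E\|f-\widetilde f\|^2\le C\Big(e_N(f)^2+\sigma^2\frac Dn+M^2n^{-r}\Big).
\end{equation}
They also propose the tensor product version. Their argument follows Cohen, Davenport and Leviatan \cite{CDL}, whose theorem gives \eqref{old} when $n/\log n\ge C_rN^{d(2\mu+2)}$. The condition number cannot be controlled much further. For $d=1$ and $n\asymp N^a$ with $a<2\mu+2$, Xu and Zhang \cite{XZ} show that it grows faster than any power of $N$. Their work extends the impossibility theorems of \cite{PTK,APS} to random samples.

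Other bounds make no assumption on the design. Theorem 11.3 of \cite{GKKW} gives the bound $8e_N(f)^2+C(\sigma^2+M^2)D\log(en)/n$. Mourtada, Va\v skevi\v cius and Zhivotovskiy \cite{MVZ} removed the logarithm; see also Forster and Warmuth \cite{FW}. To our knowledge, $M^2D/n$ is the best remainder known below the stability threshold. It is far larger than the remainder in \eqref{old}, and it is not negligible beside the variance term.

Our results identify the correct remainder. Put
$$\Phi(t)=t^{-\gamma}(1+\log_+t)^{d-1},\qquad t>0.$$
We first prove that, for all $n\ge D$ and $0<\eta\le\frac12$,
\begin{equation}\label{main}
\E\|f-\widetilde f\|^2\le\frac{e_N(f)^2}{(1-\eta)^2}+\frac{\sigma^2D}{(1-\eta)(n+1)}+CM^2\,\Phi\Big(\frac{\eta n}D\Big).
\end{equation}
For fixed $\sigma>0$ and $M$, the risk is therefore at most $(1+o(1))(e_N(f)^2+\sigma^2D/n)$ as soon as $D=o(n)$.

Next we show that no method has a remainder of smaller order. Fix $\delta,r>0$, let $D\le n\le N^{d(2\mu+2)-\delta}$ with $N$ large, and let the noise be Gaussian with $Mn^{-r}\le\sigma\le M$. Then the minimax risk over the polynomials of $\mathcal H_N$ bounded by $M$ has the order
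$$\sigma^2D/n+M^2\Phi(n/D).$$
In the same range of $n$, the remainder $M^2\Phi(n/D)$ is unavoidable for noise-free data from general bounded functions, even if $e_N(f)^2$ is allowed a factor $n^r$.

Finally, let $d=1$, $\alpha=\beta$ and $n=o(N^{2\alpha+2})$. We show that least squares amplifies the noise by a factor that is bounded in probability outside the set
\begin{equation}\label{layer}
\big\{x\in I:\ 1-x^2<(N/n)^{2/(2\alpha+1)}\big\},
\end{equation}
and by a diverging factor inside it, apart from a thin transition zone. For polynomial $f$ bounded by $M/2$ and suitable Gaussian noise, this gives an asymptotic formula for the risk with exact constants.

Several ingredients come from earlier work. The reduction of the risk to leverage scores is the leave-one-out argument of \cite{FW,MVZ}. Bounding leverage scores by down-weighting the most coherent points is an idea of Cohen, Lee, Musco, Musco, Peng and Sidford \cite{CLMMPS}. For a general space, that idea discards a set of measure of order $D/n$. Our gain comes from an explicit weight that discards much less, and from counting the small eigenvalues of the weighted Gram matrix instead of excluding them. The weight is an average of Green functions, a device from weighted potential theory \cite{BR,ST}. The set \eqref{layer} is the saturated region of a constrained energy problem \cite{R96,DS,K}. For equispaced nodes, Rakhmanov \cite{R07} proved that polynomials bounded at the nodes stay bounded away from this region. Proposition \ref{dich} is a counterpart for random nodes.

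Section 2 contains two lemmas on polynomials and a matrix moment inequality. Section 3 proves \eqref{main}, and Section 4 proves the lower bounds. Section 5 gives the exact asymptotics, and Section 6 gives examples.

\section{Mathematical preliminaries}

Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $\alpha,\beta,d$. A prime on a vector denotes transposition. We often write $x=\cos\theta$ with $\theta\in[0,\pi]$. Then $d\rho_1$ is a constant multiple of $\varphi(\cos\theta)\,d\theta$, where
$$\varphi(x)=(1-x)^{\alpha+1/2}(1+x)^{\beta+1/2}.$$
Since $\varphi(\cos\theta)\asymp\theta^{2\alpha+1}(\pi-\theta)^{2\beta+1}$, we have
\begin{equation}\label{weak}
\rho_1(1/\varphi>t)\le Ct^{-\gamma},\qquad t>0.
\end{equation}

Simply deleting the ends of $I$ would create new endpoints, where polynomials can again concentrate. The first lemma removes the ends without this effect.

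\begin{lemma}\label{weight}
Let $\delta^\pm\in[0,\frac12]$, $J=[-1+\delta^-,1-\delta^+]$ and $J^*=[-1+\delta^-/2,1-\delta^+/2]$. There is a measurable function $w$ with $\mathbf 1_J\le w\le\mathbf 1_{J^*}$ such that every real polynomial $p$ of degree at most $N$ satisfies
$$\varphi(x)w(x)p(x)^2\le CN\int wp^2\,d\rho_1,\qquad x\in I.$$
\end{lemma}

\pf Let $g_{a,b}$ be the Green function of the complement of $[a,b]$ with pole at infinity, extended by $0$ on $[a,b]$. Off this interval, $|\nabla g_{a,b}(z)|=|z-a|^{-1/2}|z-b|^{-1/2}$. Take $U^\pm$ independent and uniform on $[\frac12,1]$, and set
$$a=-1+\delta^-U^-,\qquad b=1-\delta^+U^+,\qquad G(z)=\E\,g_{a,b}(z).$$
Then $G$ is continuous and nonnegative on $\mathbb C$, vanishes on $J$, is harmonic off $J^*$, and equals $\log|z|+O(1)$ at infinity.

Let $z$ be nonreal and $y=|1-z|$, so that $|z-b|\ge|y-\delta^+U^+|$. If $y\ge2\delta^+$, then $y/|z-b|\le2$. Otherwise,
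$$\E\sqrt{y/|z-b|}\le\sqrt2\;\E\,|y/\delta^+-U^+|^{-1/2}\le4\sqrt2.$$
The same bound holds at the other end. By independence, $|1-z^2|^{1/2}|\nabla G(z)|\le32$. Thus the continuous function $\zeta\mapsto G(\cos\zeta)$ has gradient at most $32$ off a locally finite family of lines. It is therefore $32$-Lipschitz on $\mathbb C$.

Put $L=2N+\alpha+\beta+1$ and $w=e^{-LG}\mathbf 1_{J^*}$. For $p\neq0$, define
$$W(z)=|1+N^{-2}-z|^{\alpha+1/2}|1+N^{-2}+z|^{\beta+1/2},\qquad Q=|p|^2We^{-LG}.$$
The function $\log Q$ is subharmonic off $J^*$ and bounded above at infinity. Hence the maximum $Q_0$ of $Q$ over $\mathbb C$ is attained at a point $\cos\theta_0\in J^*$.

Consider the disc $|\zeta-\theta_0|\le r=1/(2N)$, and let $y$ be either of the numbers $1\pm\cos\theta_0$. As $\sin\theta_0\le\sqrt{2y}$, on this disc
$$|\cos\zeta-\cos\theta_0|\le r\sin\theta_0+r^2\le\tfrac12(y+N^{-2}).$$
So $W(\cos\zeta)\asymp W(\cos\theta_0)$ there. The same holds for $e^{-LG}$, by the Lipschitz bound. Since $Q\le Q_0$, we get $|p(\cos\zeta)|\le C|p(\cos\theta_0)|$ on the disc. Cauchy's estimate now gives $|p(\cos\theta)|\ge\frac12|p(\cos\theta_0)|$ for $|\theta-\theta_0|\le c_1/N$, with a constant $c_1\le\frac14$. For these $\theta$ we have $Q(\cos\theta)\ge cQ_0$.

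Because $J^*\supset[-\frac12,\frac12]$, some interval in $[0,\pi]$ of length $c_1/N$ with endpoint $\theta_0$ is mapped into $J^*$ by the cosine. Its middle half is at distance at least $c_1/(4N)$ from $0$ and $\pi$, so $\varphi\ge cW$ there. It follows that $\int wp^2d\rho_1\ge cQ_0/N$. On the other hand, $\varphi wp^2\le Q\le Q_0$ on $I$. \epf

We shall use the elementary inequalities
\begin{equation}\label{sines}
\sin\frac{\psi+\theta}2\ge\Big|\sin\frac{\psi-\theta}2\Big|\ge\frac{|\psi-\theta|}\pi,\qquad\psi,\theta\in[0,\pi].
\end{equation}
The next lemma is a standard construction of fast decreasing polynomials; compare \cite{IT}.

\begin{lemma}\label{fast}
Let $\theta\in[0,\pi]$, and let $(y_j)$ be a finite or summable sequence of positive numbers. There is a polynomial $g$ of degree at most $\sum_jy_j$ such that $g(\cos\theta)\ge\frac12$ and
$$0\le g(\cos\psi)\le\exp\big(-2\,\#\{j:\ y_j|\psi-\theta|\ge\pi e\}\big),\qquad\psi\in[0,\pi].$$
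\end{lemma}

\pf Let $l_j=\lceil y_j\rceil$ and $k(t)=\prod_j\big(\frac{\sin(l_jt/2)}{l_j\sin(t/2)}\big)^2$. This is an even trigonometric polynomial of degree $\sum_j(l_j-1)$, with $k(0)=1$. Set $g(\cos\psi)=\frac12(k(\psi-\theta)+k(\psi+\theta))$. By \eqref{sines}, the $j$th factor of $k(\psi\pm\theta)$ is at most $\min(1,\pi/(y_j|\psi-\theta|))^2$. \epf

The following inequality is due to Junge and Xu \cite{JX}; see also \cite[Corollary 7.4]{MJCFT}.

\begin{theorem}[Matrix Rosenthal inequality]\label{ros}
Let $q\ge2$ be an even integer, and let $Z_i$ be finitely many independent, centered, bounded random symmetric matrices. Then
$$\E\tr\Big(\sum_iZ_i\Big)^{2q}\le C_q\Big[\tr\Big(\sum_i\E Z_i^2\Big)^q+\sum_i\E\tr Z_i^{2q}\Big],$$
where $C_q$ depends only on $q$.
\end{theorem}

\section{Leverage scores and the $L_2$-risk of the truncated estimator}

Let $X_0$ be a further independent point with law $\rho$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{n+1}$ onto $\{(p(X_i))_{0\le i\le n}:p\in\mathcal H_N\}$. Define
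$$h_i=\Pi_{ii}=\sup_{p}\frac{p(X_i)^2}{\sum_{j=0}^np(X_j)^2},\qquad v(x)=\sup_{p}\frac{p(x)^2}{\sum_{j=1}^np(X_j)^2},$$
where the suprema run over the nonzero $p\in\mathcal H_N$. The $h_i$ are the leverage scores, and $\sigma^2v(x)$ is the variance of $\widehat f(x)$ given the design. From the definitions and exchangeability,
\begin{equation}\label{hv}
v(X_0)=\frac{h_0}{1-h_0},\qquad\E h_0=\frac D{n+1}.
\end{equation}
For a weight $w:I^d\to[0,1]$ with $\int w\,d\rho>0$, let $p_1,\dots,p_D$ be an orthonormal basis of $\mathcal H_N$ in $L^2(w\rho)$, and put
$$K_w(x)=w(x)\sum_{k=1}^Dp_k(x)^2=\sup_p\frac{w(x)p(x)^2}{\int wp^2d\rho}.$$
The weight enters only the analysis. The estimator stays unweighted.

\begin{lemma}\label{lev}
Let $0<\eta\le\frac12$, let $q\ge2$ be even, and suppose that $K_w\le\eta(n+1)/4$ on $I^d$. Then
$$\Pb\big(h_0>\eta,\ w(X_0)=1\big)\le\frac{C_q}\eta\int\Big(\frac{K_w}{n+1}\Big)^{q+1}d\rho.$$
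\end{lemma}

\pf Write $m=n+1$, $u_i=\sqrt{w(X_i)/m}\,(p_k(X_i))_{k\le D}$ and $A=\sum_{i=0}^nu_iu_i'$. Then $\E A=\mathrm{Id}$, and $\kappa_i=|u_i|^2=K_w(X_i)/m$ is at most $\eta/4$. Let $A^+$ be the pseudo-inverse of $A$. If $w(X_i)=1$, then $w\le1$ gives
$$h_i\le\sup_{p(X_i)\ne0}\frac{w(X_i)p(X_i)^2}{\sum_jw(X_j)p(X_j)^2}=u_i'A^+u_i\le2\kappa_i+s_i,\qquad s_i=u_i'A^+\mathbf 1_{(0,1/2)}(A)u_i.$$
For such $i$, the inequality $h_i>\eta$ forces $s_i>\eta/2$. The sum of all the $s_i$ is the number of eigenvalues of $A$ in $(0,\frac12)$, which is at most $4^q\tr(A-\mathrm{Id})^{2q}$. By exchangeability,
$$\Pb\big(h_0>\eta,\ w(X_0)=1\big)\le\frac{2\cdot4^q}{\eta m}\,\E\tr(A-\mathrm{Id})^{2q}.$$

Apply Theorem \ref{ros} to $Z_i=u_iu_i'-\E u_iu_i'$. We have $\sum_i\E Z_i^2\preceq B:=m\E[\kappa_0u_0u_0']$. For a unit vector $z$, the variable $m(z'u_0)^2$ has mean one. Jensen's inequality therefore gives $(z'Bz)^q\le m\E[\kappa_0^q(z'u_0)^2]$. Summing over an eigenbasis of $B$, we obtain
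$$\tr\Big(\sum_i\E Z_i^2\Big)^q\le\tr B^q\le m\,\E\kappa_0^{q+1}.$$
The triangle and Jensen inequalities for the Schatten norm give $\E\tr Z_i^{2q}\le4^q\E\kappa_0^{2q}\le4^q\E\kappa_0^{q+1}$. Hence $\E\tr(A-\mathrm{Id})^{2q}\le C_qm\,\E\kappa_0^{q+1}$. \epf

\begin{proposition}\label{tail}
For $0<\eta\le\frac12$, we have $\Pb(h_0>\eta)\le C\Phi(\eta n/D)$.
\end{proposition}

\pf Fix an even integer $q\ge\gamma$. For $j\ge0$, let $J_j$, $J_j^*$ and $w_j$ be given by Lemma \ref{weight} with
$$\delta^+=\tfrac12\,2^{-j/(\alpha+1/2)},\qquad\delta^-=\tfrac12\,2^{-j/(\beta+1/2)}.$$
If a parameter equals $-\frac12$, the corresponding $\delta^\pm$ is taken to be $0$. Then $\rho_1(I\setminus J_j)\le C2^{-\gamma j}$, and $1/\varphi\le C2^j$ on $J_j^*$. In one variable, Lemma \ref{weight} says that $K_{w_j}\le CN\varphi^{-1}\mathbf 1_{J_j^*}$. By \eqref{weak},
$$\int_{J_j^*}\varphi^{-q-1}d\rho_1\le C\int_0^{C2^j}t^{q-\gamma}dt\le C2^{(q+1-\gamma)j}.$$

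For a multi-index $\mathbf j=(j_1,\dots,j_d)$ with sum $s$, let $w=w_{j_1}\otimes\dots\otimes w_{j_d}$. The function $K_w$ is the product of the univariate ones, so
$$K_w\le C_1D2^s,\qquad\int K_w^{q+1}d\rho\le CD^{q+1}2^{(q+1-\gamma)s}.$$
Put $T=\eta(n+1)/(4C_1D)$. Lemma \ref{lev} yields
\begin{equation}\label{box}
\Pb\big(h_0>\eta,\ X_0\in J_{j_1}\times\dots\times J_{j_d}\big)\le CT^{-q-1}2^{(q+1-\gamma)s}\qquad\text{if }2^s\le T.
\end{equation}
With $J_{-1}=\emptyset$, the sets $\prod_k(J_{j_k}\setminus J_{j_k-1})$ cover $I^d$ up to a null set. Each has measure at most $C2^{-\gamma s}$, and at most $(s+1)^{d-1}$ of them correspond to a given $s$. We use \eqref{box} when $2^s\le T$ and the measure bound otherwise. This gives
$$\Pb(h_0>\eta)\le C\sum_{s\ge0}(s+1)^{d-1}2^{-\gamma s}\min(1,2^s/T)^{q+1}\le C\Phi(T).$$
Finally, $T\asymp\eta n/D$ implies $\Phi(T)\asymp\Phi(\eta n/D)$. \epf

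\begin{theorem}\label{upper}
In the model \eqref{model}, with $\mu>-\frac12$ and $|f|\le M$, inequality \eqref{main} holds for all $N\ge1$, $n\ge D$, $\sigma\ge0$ and $0<\eta\le\frac12$.
\end{theorem}

\pf Let $\bar f$ be the least squares fit to the exact values $f(X_1),\dots,f(X_n)$. It is the mean of $\widehat f$ given the design. Put $z=(\mathrm{Id}-\Pi)(f(X_i))_{0\le i\le n}$. If the entry $f(X_0)$ is replaced by $\bar f(X_0)$, the fit to all $n+1$ values is $\bar f$, and its residual at $X_0$ vanishes. By linearity,
$$z_0=(1-h_0)\big(f(X_0)-\bar f(X_0)\big).$$
For every $p\in\mathcal H_N$ we have $|z|^2\le\sum_i(f-p)(X_i)^2$. Exchangeability then gives $\E z_0^2\le e_N(f)^2$.

Truncation does not increase the pointwise error, and it keeps this error below $2M$. Hence, by \eqref{hv},
$$\E\|f-\widetilde f\|^2\le\E\Big[\Big(\frac{z_0^2}{(1-h_0)^2}+\frac{\sigma^2h_0}{1-h_0}\Big)\mathbf 1_{h_0\le\eta}\Big]+4M^2\,\Pb(h_0>\eta).$$
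The result follows from \eqref{hv} and Proposition \ref{tail}. \epf

\begin{corollary}
Fix $\sigma>0$ and $M$. As $D/n\to0$, uniformly over $|f|\le M$,
$$\E\|f-\widetilde f\|^2\le(1+o(1))\big(e_N(f)^2+\sigma^2D/n\big).$$
\end{corollary}

\pf Take $\eta=(D/n)^{(\gamma-1)/(2\gamma)}$. Then $\eta\to0$ and $\Phi(\eta n/D)=o(D/n)$. \epf

\begin{remark}
Leverage scores decrease when the space is made smaller. For $n\ge D$, Theorem \ref{upper} therefore holds for least squares in any subspace $V\subset\mathcal H_N$, such as the polynomials of total degree at most $N$. One replaces $e_N(f)$ by the distance from $f$ to $V$, and $D$ by $\dim V$ in the variance term.
\end{remark}

\section{A lower bound for all estimators}

Near the boundary of $I^d$, a bounded polynomial can have more degrees of freedom than there are samples, while being very small elsewhere. The following lemma turns this count into an estimation error. It uses standard facts on differential entropy \cite[Chapter 8]{CT}.

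\begin{lemma}\label{ent}
Let $\xi$ be uniform on $[-1,1]^m$. Let $Y_i=a_i'\xi+\varepsilon_i$, where the $a_i$ are fixed vectors and the $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, independent of $\xi$, with $\sigma>0$. Suppose that, after deleting at most $m/2$ indices, $\sum_i(a_i'\xi)^2\le m\sigma^2/2$ on the whole cube. Then every estimator based on all the $Y_i$ satisfies
$$\E|\widehat\xi-\xi|^2\ge\frac m{4\pi e}.$$
\end{lemma}

\pf Let $P$ be the orthogonal projection onto the span of the deleted $a_i$, and let $k\le m/2$ be its rank. Reveal $P\xi$ to the estimator. The deleted observations then carry no further information. Let $\mathbf Y$ be the vector of the other observations. Comparison with the law of pure noise bounds the mutual information:
$$\mathrm I(\xi;\mathbf Y\mid P\xi)\le\frac1{2\sigma^2}\,\E\sum_{i\ \rm kept}(a_i'\xi)^2\le\frac m4.$$
The entropy of $\xi$ is $m\log2$. The covariance of $P\xi$ is $\frac13\mathrm{Id}$ on the range of $P$, so its entropy is at most $\frac k2\log\frac{2\pi e}3$. Thus the conditional entropy of $(\mathrm{Id}-P)\xi$ given $(P\xi,\mathbf Y)$ is at least
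$$m\Big(\log2-\frac14\log\frac{2\pi e}3-\frac14\Big)>0.$$
Gaussian laws maximize entropy for a given second moment. The mean squared error in these $m-k$ dimensions is therefore at least $(m-k)/(2\pi e)$. \epf

For Gaussian noise, let
$$\mathcal R^*=\inf_{\check f}\ \sup\big\{\E\|\check f-f\|^2:\ f\in\mathcal H_N,\ \|f\|_\infty\le M\big\},$$
where the infimum runs over all estimators in the model \eqref{model}.

\begin{theorem}\label{lower}
There are constants $c,C_0$ with the following property. For $\sigma>0$, put
$$\Lambda=\log\Big(3+\frac{nM^2}{\sigma^2}\Big),\qquad n_*=D\Big(\frac N{C_0\Lambda}\Big)^{d(2\mu+1)}.$$
If $D\le n\le n_*$, then
$$\mathcal R^*\ge c\min\Big(M^2,\sigma^2\frac Dn\Big)+cM^2\Big(\frac Dn\Big)^\gamma\Big(1+\log\min\Big(\frac nD,\frac{n_*}n\Big)\Big)^{d-1}.$$
\end{theorem}

\pf By reflection we may assume $\alpha=\mu$. We regard functions on $I^d$ as functions of the angles $\boldsymbol\theta\in[0,\pi]^d$. On $[0,2]^d$, the density of $\rho$ is comparable to $\prod_k\theta_k^{2\mu+1}$. We take $C_0\ge140$. Then $D\le n_*$ implies $N\ge140\Lambda\ge140$.

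\smallskip\noindent{\it Step 1: a family of bounded polynomials.}
Let $N_1=\lfloor N/4\rfloor$. The Chebyshev polynomial $T_{N_1}$ has the zeros $x_\nu=\cos\vartheta_\nu$, where $\vartheta_\nu=(\nu-\frac12)\pi/N_1$ and $1\le\nu\le N_1$. The Hermite--Fej\'er polynomials
$$F_\nu(x)=(1-xx_\nu)\Big(\frac{T_{N_1}(x)}{N_1(x-x_\nu)}\Big)^2$$
have degree less than $N/2$, are nonnegative on $I$, sum to $1$, and satisfy $F_\nu(x_l)=\delta_{\nu l}$ \cite[Chapter XIV]{Sz}. Apply Lemma \ref{fast} at $\vartheta_\nu$, with $\lceil\Lambda\rceil$ terms equal to $N/(2\lceil\Lambda\rceil)$. We get polynomials $g_\nu$ of degree at most $N/2$ such that $0\le g_\nu\le1$ on $I$, $g_\nu(x_\nu)\ge\frac12$, and
\begin{equation}\label{small}
g_\nu(\cos\psi)\le e^{-2\Lambda}\qquad\text{if }|\psi-\vartheta_\nu|\ge35\Lambda/N.
\end{equation}

Let $j_*\ge1$ be the largest integer with $2^{-j_*}\ge70\Lambda/N$. Fix an integer $s$ with $d\le s\le dj_*$, and let $\mathcal J$ be the set of $\mathbf j\in\{1,\dots,j_*\}^d$ with sum $s$. Let $\mathcal V$ be the set of multi-indices $\boldsymbol\nu$ whose node $\boldsymbol\vartheta_{\boldsymbol\nu}=(\vartheta_{\nu_1},\dots,\vartheta_{\nu_d})$ lies in one of the disjoint boxes $\prod_k[2^{-j_k},2^{1-j_k})$, $\mathbf j\in\mathcal J$. The sides of these boxes are at least $70/N$, and the nodes are at most $5\pi/N$ apart in each coordinate. Therefore
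$$m:=|\mathcal V|\asymp|\mathcal J|\,D\,2^{-s}.$$
For $0<a\le M$ and $\xi\in[-1,1]^{\mathcal V}$, set
$$f_\xi=a\sum_{\boldsymbol\nu\in\mathcal V}\xi_{\boldsymbol\nu}\,(F_{\nu_1}g_{\nu_1})\otimes\dots\otimes(F_{\nu_d}g_{\nu_d}).$$
Then $f_\xi\in\mathcal H_N$ and $|f_\xi|\le a$. Also $f_\xi(\boldsymbol\vartheta_{\boldsymbol\nu})=a\Gamma_{\boldsymbol\nu}\xi_{\boldsymbol\nu}$, where $\Gamma_{\boldsymbol\nu}\in[2^{-d},1]$ does not depend on $\xi$. We draw $\xi$ uniformly from the cube.

\smallskip\noindent{\it Step 2: from the coefficients to the $L_2$-error.}
Fix a design for which the linear forms $\xi\mapsto f_\xi(X_i)$ satisfy the hypothesis of Lemma \ref{ent}. Let $\check f$ be any estimator and let $\mathbf t\in[0,\epsilon/N]^d$. Bernstein's inequality gives $|f_\xi(\boldsymbol\vartheta_{\boldsymbol\nu}+\mathbf t)-f_\xi(\boldsymbol\vartheta_{\boldsymbol\nu})|\le ad\epsilon$. We apply Lemma \ref{ent} to $\widehat\xi_{\boldsymbol\nu}=\check f(\boldsymbol\vartheta_{\boldsymbol\nu}+\mathbf t)/(a\Gamma_{\boldsymbol\nu})$ and obtain
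$$\E\sum_{\boldsymbol\nu\in\mathcal V}(\check f-f_\xi)^2(\boldsymbol\vartheta_{\boldsymbol\nu}+\mathbf t)\ge ma^2\Big(\frac{4^{-d}}{8\pi e}-d^2\epsilon^2\Big)\ge cma^2,$$
for a small constant $\epsilon$. The cubes $\boldsymbol\vartheta_{\boldsymbol\nu}+[0,\epsilon/N]^d$ are disjoint, and the density of $\rho$ on them is at least $c2^{-(2\mu+1)s}$. Integration in $\mathbf t$ gives, for this design,
\begin{equation}\label{bayes}
\E\|\check f-f_\xi\|^2\ge ca^2|\mathcal J|\,2^{-(2\mu+2)s}.
\end{equation}

\smallskip\noindent{\it Step 3: the variance term.}
Take $s=d$, so that $|\mathcal J|=1$ and $m\asymp D$. Take $a^2=\min(M^2,m\sigma^2/(2n))$. Every design satisfies the hypothesis of Lemma \ref{ent}, with no deletion. So $\mathcal R^*\ge c\min(M^2,\sigma^2D/n)$.

\smallskip\noindent{\it Step 4: the remainder.}
Take $a=M$, and let $\Omega$ be the union of the enlarged boxes $\prod_k[2^{-j_k-1},2^{2-j_k}]$, $\mathbf j\in\mathcal J$. Then
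$$\rho(\Omega)\le C|\mathcal J|2^{-(2\mu+2)s}\le C_2\frac mD\,2^{-(2\mu+1)s}.$$
Fix an integer $s_0\ge d$ with $C_22^{-(2\mu+1)s_0}\le\frac14$, and choose
$$s=s_0+\Big\lceil\frac{\log_2(n/D)}{2\mu+1}\Big\rceil.$$
Since $2^{j_*}>N/(140\Lambda)$, a large enough $C_0$ ensures that
\begin{equation}\label{room}
s-d\ge\frac{\log_2(n/D)}{2\mu+1}\ge0,\qquad dj_*-s\ge\frac{\log_2(n_*/n)}{2\mu+1}\ge0.
\end{equation}
So this choice of $s$ is allowed, and $n\rho(\Omega)\le m/4$. With probability at least $\frac12$, at most $m/2$ samples fall in $\Omega$. These are the indices that we delete.

A point outside $\Omega$ differs from each node indexed by $\mathcal V$ by at least $35\Lambda/N$ in some coordinate. By \eqref{small}, $|f_\xi|\le Me^{-2\Lambda}$ at such a point. The remaining samples therefore satisfy $\sum f_\xi(X_i)^2\le nM^2e^{-4\Lambda}\le\sigma^2/2$. Thus \eqref{bayes} holds with probability at least $\frac12$ over the design, and
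$$\mathcal R^*\ge cM^2|\mathcal J|(D/n)^\gamma.$$

It remains to count $\mathcal J$. Let $l=\min(s-d,dj_*-s)$. Take an element of $\mathcal J$ whose coordinates differ by at most one. They all lie between $1+\lfloor l/d\rfloor$ and $j_*-\lfloor l/d\rfloor$. We may add to each of the first $d-1$ coordinates any integer in $[0,l/d^2]$, and subtract the total from the last one. Hence $|\mathcal J|\ge(1+\lfloor l/d^2\rfloor)^{d-1}$. By \eqref{room}, this gives the second term of the theorem. Averaging the bounds of Steps 3 and 4 completes the proof. \epf

Some lower limit on $\sigma$ is needed, because least squares recovers $f\in\mathcal H_N$ exactly when $\sigma=0$. The limit in Theorem \ref{lower} is mild. For the uniform law and $d=1$, the condition $n\le n_*$ holds whenever $\Lambda\le N^2/(C_0n)$.

\begin{corollary}\label{sharp}
Fix $\delta,r>0$. Let $D\le n\le N^{d(2\mu+2)-\delta}$, with $N$ large enough. The following statements hold with constants that may also depend on $\delta$ and $r$.

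(a) If $Mn^{-r}\le\sigma\le M$, then $\mathcal R^*\asymp\sigma^2D/n+M^2\Phi(n/D)$, and $\widetilde f$ attains this order.

(b) Suppose that an algorithm $\check f$ receives the exact data $(X_i,f(X_i))_{i\le n}$ and satisfies
$$\E\|f-\check f\|^2\le n^re_N(f)^2+\mathcal EM^2$$
for every measurable $f$ with $|f|\le M$. Then $\mathcal E\ge c\,\Phi(n/D)$.
\end{corollary}

\pf In (a) we have $\Lambda\le C\log N$. So $n_*/n\ge N^{\delta/2}$ for large $N$, while $\log(n/D)\le C\log N$. Apply Theorem \ref{lower}, and Theorem \ref{upper} with $\eta=\frac12$.

For (b), we may assume that $\check f$ is truncated at level $M$. Put $\sigma^2=M^2n^{-r-\gamma-1}$. Divide $I^d$ into $k$ cells of equal measure, and let the function $Z$ take independent standard Gaussian values on the cells. For $p\in\mathcal H_N$ with $\|p\|_\infty\le M$, put $f=[p+\sigma Z]_M$. Since $|f-p|\le\sigma|Z|$, averaging the hypothesis over $Z$ gives
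$$\E\|\check f-p\|^2\le2(n^r+1)\sigma^2+2\mathcal EM^2.$$
The samples lie in distinct cells with probability at least $1-n^2/k$. On this event the data have the law of $(X_i,[p(X_i)+\varepsilon_i]_M)_{i\le n}$, with Gaussian noise of variance $\sigma^2$. Letting $k\to\infty$, we see that the algorithm, applied to the truncated observations, is an estimator in \eqref{model} that obeys the same bound. Therefore
$$\mathcal R^*\le4M^2n^{-\gamma-1}+2\mathcal EM^2.$$
Now use (a), with $(r+\gamma+1)/2$ in place of $r$, and the inequality $n^{-\gamma-1}\le\Phi(n/D)/n$. \epf

\section{Exact risk asymptotics for symmetric Beta laws}

In this section $d=1$ and $\alpha=\beta>-\frac12$. We put
$$\tau=(N/n)^{1/(2\alpha+1)},\qquad E_t=\{x\in I:\ 1-x^2<t^2\}.$$
Thus $E_\tau$ is the set \eqref{layer}, and $N\tau\to\infty$ is equivalent to $n=o(N^{2\alpha+2})$.

The law $\rho$ is the first marginal of the density proportional to $(1-x^2-y^2)^{\alpha-1/2}$ on the unit disc. We may therefore write each sample as
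$$X=R\cos\Theta,\qquad R=\sqrt{1-S^2},\qquad\Pb(S\le t)=t^{2\alpha+1}\quad(0\le t\le1),$$
with $\Theta$ uniform and independent of $S$. For $0<t\le1$, let $\lambda_t$ be the law of $X$ given $S\le t$. In the angle variable,
\begin{equation}\label{dom}
d\lambda_t\le C\,d\theta.
\end{equation}
Where $\sin\theta\ge2t$, this holds because the density is $\pi^{-1}\E[(1-S^2/\sin^2\theta)^{-1/2}\mid S\le t]$. Elsewhere it follows from $\lambda_t\le t^{-2\alpha-1}\rho$.

Given $R$, the mean of $\log|x-R\cos\Theta|$ is $\log(R/2)+g_{-R,R}(x)$. Up to an additive constant, $\int\log|x-z|\,d\lambda_t(z)$ is thus equal to
$$V_t(x)=\E[g_{-R,R}(x)\mid S\le t].$$
This function is nonnegative and vanishes on $I\setminus E_t$. For $R<|x|\le1$ we have $g_{-R,R}(x)=\operatorname{arccosh}(|x|/R)\ge\sqrt{x^2-R^2}$, and so
\begin{equation}\label{pot}
V_t(x)\ge\E\Big[\big(S^2-(1-x^2)\big)_+^{1/2}\ \Big|\ S\le t\Big],\qquad x\in I.
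\end{equation}

\begin{lemma}\label{fluct}
Let $Z_1,\dots,Z_k$ be i.i.d. with law $\lambda_t$, where $k\le2N$. Let $x=\cos\theta$, $y=\cos\psi$, $\ell=N|\theta-\psi|$ and
$$\Xi(x,y)=\sum_{j=1}^k\log\Big|\frac{x-Z_j}{y-Z_j}\Big|.$$
Then, for $u\ge1$,
$$\Pb\Big(\big|\Xi(x,y)-k(V_t(x)-V_t(y))\big|\ge u+\ell^{2/3}\Big)\le2\exp\big(-c\sqrt{u+\ell^{2/3}}\big).$$
\end{lemma}

\pf Let $\zeta$ be the first summand, and let $s$ be the distance from $\arccos Z_1$ to $\{\theta,\psi\}$. Write each difference of cosines as a product of two sines. By \eqref{sines}, all four sines have modulus at least $s/\pi$. Corresponding sines differ by at most $|\theta-\psi|/2$. Hence $|\zeta|\le2\log(1+2|\theta-\psi|/s)$. By \eqref{dom} and a change of scale,
$$\E\,\zeta^2e^{|\zeta|/4}\le C|\theta-\psi|\int_0^\infty(1+2/s)^{1/2}\log^2(1+2/s)\,ds\le C|\theta-\psi|.$$
For $|a|\le\frac14$, it follows that
$$\log\E e^{a(\Xi-\E\Xi)}\le k\,\E(e^{a\zeta}-1-a\zeta)\le Ca^2\ell.$$
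Put $U=u+\ell^{2/3}$, so that $\ell\le U^{3/2}$. Apply Markov's inequality with $a=\pm cU^{-1/2}$ for a small $c$. \epf

\begin{proposition}\label{dich}
Let $N\to\infty$ with $N<n=o(N^{2\alpha+2})$, and fix $0<\epsilon<\frac12$. Then:

(a) $\displaystyle\lim_{K\to\infty}\limsup_{N\to\infty}\ \sup_{x\in I\setminus E_{(1+\epsilon)\tau}}\Pb(v(x)>K)=0$, where an empty supremum is $0$.

(b) For some $c_\epsilon>0$, $\displaystyle\sup_{x\in E_{(1-\epsilon)\tau}}\Pb\big(v(x)<e^{c_\epsilon N\tau}\big)\to0$.
\end{proposition}

\pf Constants in this proof may depend on $\epsilon$. Let $x=\cos\theta$, and write $\ell(y)=N|\arccos y-\theta|$. Let $\epsilon_1>0$ be small in terms of $\epsilon$ and $\alpha$. Lemma \ref{fast}, with $y_j=\epsilon_1Nj^{-4/3}/4$ for $j\ge1$, gives a polynomial $g$ of degree at most $\epsilon_1N$ such that
\begin{equation}\label{mult}
g(x)\ge\tfrac12,\qquad0\le g(y)\le e^{2-c\ell(y)^{3/4}}\le Ce^{-2\ell(y)^{2/3}},\qquad y\in I.
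\end{equation}

(a) Put $t=(1+\epsilon)\tau$. Since $x\notin E_t$, we have $t\le1$ and $V_t(x)=0$. The number of samples with $S_i\le t$ is binomial with mean $(1+\epsilon)^{2\alpha+1}N$. With probability $1-o(1)$ it exceeds $k=N+\lfloor\epsilon_1N\rfloor$. We condition on the set of these indices. The first $k+1$ such samples, $Z_0,\dots,Z_k$, are then i.i.d. with law $\lambda_t$.

Let $L_0,\dots,L_k$ be the Lagrange polynomials of these nodes. For $p\in\mathcal H_N$, the product $pg$ has degree at most $k$, so $p(x)g(x)=\sum_ip(Z_i)g(Z_i)L_i(x)$. By the Cauchy--Schwarz inequality,
$$v(x)\le4\sum_{i=0}^kg(Z_i)^2L_i(x)^2.$$
Given $Z_i=y$, the variable $\log|L_i(x)|$ has the law of $\Xi(x,y)$, whose mean is $-kV_t(y)\le0$. By Lemma \ref{fluct} and \eqref{dom}, the bound $\log|L_i(x)|\le u+\ell(Z_i)^{2/3}$ holds for all $i$, except with probability at most
$$C\int_0^\infty\exp\big(-c\sqrt{u+\ell^{2/3}}\big)\,d\ell.$$
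This tends to $0$ as $u\to\infty$. When the bound holds, \eqref{mult} gives $v(x)\le Ce^{2u}\sum_ie^{-2\ell(Z_i)^{2/3}}$. By \eqref{dom}, the last sum has bounded mean. This proves (a).

(b) Put $t=(1-\epsilon/2)\tau$. The number $k$ of samples with $S_i\le t$ has mean $(1-\epsilon/2)^{2\alpha+1}N$. With probability $1-o(1)$, we have $\epsilon_1N\le k\le(1-\epsilon_1)N$. We condition on the set of these indices and call the corresponding samples $Z_1,\dots,Z_k$. The polynomial
$$p(y)=g(y)\prod_{j=1}^k(y-Z_j)$$
belongs to $\mathcal H_N$ and vanishes at them. The other samples are independent of the $Z_j$. Their law is at most $\rho/(1-t^{2\alpha+1})\le C\rho$. They satisfy $1-X_i^2\ge S_i^2>t^2$, so $V_t(X_i)=0$. On the other hand, \eqref{pot} gives $kV_t(x)\ge2u$, where $u=c_\epsilon N\tau\to\infty$.

For $y=\cos\psi$ and $N\tau\ge1$, we have $\sin\psi\le\tau+\ell(y)/N\le\tau(1+\ell(y))$. Consequently,
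\begin{equation}\label{intens}
n\,d\rho(y)\le CN(1+\ell(y))^{2\alpha+1}d\psi.
\end{equation}
By Lemma \ref{fluct}, the bound $\Xi(x,X_i)\ge u-\ell(X_i)^{2/3}$ holds for all the other samples, except with probability at most
$$C\int_0^\infty(1+\ell)^{2\alpha+1}\exp\big(-c\sqrt{u+\ell^{2/3}}\big)\,d\ell=o(1).$$
When it holds, \eqref{mult} gives
$$\frac1{v(x)}\le\sum_{i=1}^n\frac{p(X_i)^2}{p(x)^2}\le Ce^{-2u}\sum_{i:\,S_i>t}e^{-2\ell(X_i)^{2/3}}.$$
By \eqref{intens}, the last sum has bounded mean. Thus $v(x)\ge e^u$ with probability $1-o(1)$. All these estimates are uniform in $x$. \epf

\begin{theorem}\label{exact}
Let $d=1$ and $\alpha=\beta>-\frac12$, and let $N\to\infty$ with $N<n=o(N^{2\alpha+2})$. Suppose that $f\in\mathcal H_N$, $\|f\|_\infty\le M/2$, and that the noise is Gaussian with
$$0<\sigma\le M,\qquad\log(M/\sigma)=o(N\tau),\qquad\sigma\tau/M\to0.$$
Both $f$ and $\sigma$ may depend on $N$. Then
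$$\E\|f-\widetilde f\|^2=(1+o(1))\Big(\sigma^2\frac Nn+\int_{E_\tau}(M^2+f^2)\,d\rho\Big).$$
\end{theorem}

\pf Let $\mathcal R$ be the quantity in the last parentheses, and let $\Delta=\tau^{2\alpha+2}=\tau N/n=(N/n)^\gamma$. The variable $\sqrt{1-X^2}$ has density proportional to $s^{2\alpha+1}(1-s^2)^{-1/2}$ on $(0,1)$. Hence $\mathcal R\asymp\sigma^2N/n+M^2\Delta$, and
\begin{equation}\label{negl}
\sigma^2\Delta/\mathcal R\le C\min(\tau,\sigma^2/M^2)\le C(\sigma\tau/M)^{2/3}\to0.
\end{equation}
Given $X_0,\dots,X_n$, the error $\widehat f(X_0)-f(X_0)$ is centered Gaussian with variance $\sigma^2v(X_0)$. Let $\mathcal L$ be the conditional mean of $(\widetilde f-f)^2(X_0)$. The risk equals $\E\mathcal L$, and $\mathcal L\le\min(\sigma^2v(X_0),4M^2)$. Fix a small $\eta$, and then an $\epsilon$ that is small in terms of $\eta$.

On the event $\{h_0\le\eta\}$, truncation acts only on errors of at least $1/\sqrt{8\eta}$ standard deviations. So $\mathcal L/(\sigma^2h_0)$ tends to $1$ uniformly on this event as $\eta\to0$. By \eqref{hv} and Proposition \ref{tail},
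$$\E[h_0\mathbf 1_{h_0\le\eta}]=\frac{N+1}{n+1}+O_\eta(\Delta).$$
By \eqref{negl}, this event contributes $\sigma^2N/n$, with an error of at most $(\omega(\eta)+o(1))\mathcal R$, where $\omega(\eta)\to0$ as $\eta\to0$.

We split the event $\{h_0>\eta\}$ according to the position of $X_0$.

(i) On $E_{(1-\epsilon)\tau}$, Proposition \ref{dich}(b) shows that $\sigma^2v(x)/M^2\to\infty$ in probability, uniformly in $x$. Thus $h_0>\eta$ with probability tending to one, and $\widetilde f(x)$ takes each of the values $\pm M$ with probability tending to $\frac12$. The contribution is
$$\int_{E_{(1-\epsilon)\tau}}(M^2+f^2)\,d\rho+o(M^2\Delta).$$

(ii) The set $E_{(1+\epsilon)\tau}\setminus E_{(1-\epsilon)\tau}$ has measure at most $C\sqrt\epsilon\,\Delta$. It changes both the risk and the integral in $\mathcal R$ by at most $C\sqrt\epsilon\,M^2\Delta$.

(iii) The set $E_{\tau/\epsilon}\setminus E_{(1+\epsilon)\tau}$ has measure at most $C_\epsilon\Delta$. For every $K$, it contributes at most $C_\epsilon\Delta\big(\sigma^2K+4M^2\sup_x\Pb(v(x)>K)\big)$, where the supremum is over this set. By \eqref{negl} and Proposition \ref{dich}(a), its contribution is $o(\mathcal R)$.

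(iv) The set $I\setminus E_{\tau/\epsilon}$ is empty if $\tau>\epsilon$. Otherwise it lies in the interval $J_j$ of Proposition \ref{tail}, where $j\ge0$ is the least integer with $2^j\ge\epsilon^{2\alpha+1}n/N$. As $\epsilon$ is small, \eqref{box} applies. It bounds the contribution by $C_\eta\,\epsilon^{(2\alpha+1)(q+1-\gamma)}M^2\Delta$.

Divide by $\mathcal R$. Let $N\to\infty$, then $\epsilon\to0$, and then $\eta\to0$. \epf

\begin{remark}
Theorem \ref{exact} gives exact constants for the estimator $\widetilde f$ only. We do not determine the minimax constant, nor the constants when $\alpha\ne\beta$ or $d\ge2$. Our bounds are also not claimed to match when $n=N^{d(2\mu+2)+o(1)}$, where the transition to \eqref{old} takes place.
\end{remark}

\section{Examples}

All three examples use the uniform law, for which $\mu=0$ and $\gamma=2$.

\medskip\noindent{\bf Example 1:} Let $d=1$ and $f=0$. Under the hypotheses of Theorem \ref{exact},
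$$\E\|\widetilde f\|^2\sim\sigma^2\frac Nn+M^2\Big(1-\sqrt{1-N^2/n^2}\Big).$$
With $n=2N$ and the very small noise level $\sigma=Me^{-\sqrt N}$, the risk tends to $(1-\sqrt3/2)M^2$. By Theorem \ref{lower}, no estimator is uniformly consistent over the polynomials of degree $N$ bounded by $M$ in this regime.

\medskip\noindent{\bf Example 2:} Let $d=1$ and $\sigma=0$, and let $f$ be H\"older continuous with exponent $s\in(0,1)$. The Weierstrass functions $W_s$ of \cite{BK} are of this kind for such $s$. Jackson's theorem gives $e_N(f)=O(N^{-s})$. The bound \eqref{old}, within its range of validity, gives the rate $(n/\log n)^{-s}$. The distribution-free bound gives $n^{-2s/(2s+1)}$. Theorem \ref{upper}, with $N\asymp n^{1/(s+1)}$, gives the faster rate $n^{-2s/(s+1)}$ for the same estimator. This degree is beyond the stability threshold $N\asymp\sqrt n$.

\medskip\noindent{\bf Example 3:} Let $d=2$ and $n=N^3$. The bound \eqref{old} would need about $N^4\log N$ samples. For Gaussian noise with $Mn^{-r}\le\sigma\le M$ and large $N$, Corollary \ref{sharp} gives
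$$\mathcal R^*\asymp\frac{\sigma^2}N+M^2\,\frac{\log N}{N^2},$$
and truncated least squares attains this order.

\begin{thebibliography}{99}
\bibitem{APS} B. Adcock, R. B. Platte and A. Shadrin, Optimal sampling rates for approximating analytic functions from pointwise samples, IMA J. Numer. Anal. 39 (2019), 1360--1390.
\bibitem{BK} A. Ben Saber and A. Karoui, Random matrices based schemes for stable and robust nonparametric and functional regression estimators, arXiv:2012.05450.
\bibitem{BR} V. S. Buyarov and E. A. Rakhmanov, Families of equilibrium measures in an external field on the real axis, Sb. Math. 190 (1999), 791--802.
\bibitem{CDL} A. Cohen, M. A. Davenport and D. Leviatan, On the stability and accuracy of least squares approximations, Found. Comput. Math. 13 (2013), 819--834; correction, 19 (2019), 239.
\bibitem{CLMMPS} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, Uniform sampling for matrix approximation, Proc. ITCS (2015), 181--190.
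\bibitem{CT} T. M. Cover and J. A. Thomas, Elements of Information Theory, 2nd ed., Wiley, 2006.
\bibitem{DS} P. D. Dragnev and E. B. Saff, Constrained energy problems with applications to orthogonal polynomials of a discrete variable, J. Anal. Math. 72 (1997), 223--259.
\bibitem{FW} J. Forster and M. K. Warmuth, Relative expected instantaneous loss bounds, J. Comput. System Sci. 64 (2002), 76--102.
\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk, A Distribution-Free Theory of Nonparametric Regression, Springer, 2002.
\bibitem{IT} K. G. Ivanov and V. Totik, Fast decreasing polynomials, Constr. Approx. 6 (1990), 1--20.
\bibitem{JX} M. Junge and Q. Xu, Noncommutative Burkholder/Rosenthal inequalities, Ann. Probab. 31 (2003), 948--995.
\bibitem{K} A. B. J. Kuijlaars, Which eigenvalues are found by the Lanczos method?, SIAM J. Matrix Anal. Appl. 22 (2000), 306--321.
\bibitem{MJCFT} L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp, Matrix concentration inequalities via the method of exchangeable pairs, Ann. Probab. 42 (2014), 906--945.
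\bibitem{MVZ} J. Mourtada, T. Va\v skevi\v cius and N. Zhivotovskiy, Distribution-free robust linear regression, Math. Stat. Learn. 4 (2021), 253--292.
\bibitem{PTK} R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars, Impossibility of fast stable approximation of analytic functions from equispaced samples, SIAM Rev. 53 (2011), 308--318.
\bibitem{R96} E. A. Rakhmanov, Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, Sb. Math. 187 (1996), 1213--1228.
\bibitem{R07} E. A. Rakhmanov, Bounds for polynomials with a unit discrete norm, Ann. of Math. 165 (2007), 55--88.
\bibitem{ST} E. B. Saff and V. Totik, Logarithmic Potentials with External Fields, Springer, 1997.
\bibitem{Sz} G. Szeg\H o, Orthogonal Polynomials, 4th ed., American Mathematical Society, 1975.
\bibitem{XZ} Z. Xu and X. Zhang, Stability of least squares approximation under random sampling, arXiv:2407.10221.
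\end{thebibliography}

\end{document}
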